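# The Number of Certificates in EP Theorems for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

### Abstract

The criss-cross algorithm in Existentially Polynomial (EP) form solves a linear complementarity problem (LCP), solves its dual, or stops at the first certificate that the matrix is not sufficient. We determine how many certificates can be demanded instead of one. Let $\rho$ be the rank of the rows of complementary tableaux that violate the sign structure of sufficient matrices, and let $\nu$ be the number of nonpositive principal minors. An unsolvable LCP of order $n$ remains unsolvable when its equations are replaced by $\max\{1,\min\{\rho,\nu\}\}$ suitable linear combinations, and the bound $\rho$ is attained. This gives an EP theorem with $O(\log n)$ linearly independent violating rows, and a polynomial time test of solvability when $\rho$ or $\nu$ is bounded. No EP theorem can demand $\omega(\log n)$ such rows, unless unsatisfiable 3-CNF formulas can be refuted in nondeterministic subexponential time.

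If a bound $\nu\le k$ with $k\ge2$ is known, then $n^{O(\log k)}$ runs of the criss-cross method find all solutions. Hence solvability is not NP-hard for $\nu\le 2^{n^{o(1)}}$, unless co-NP lies in nondeterministic subexponential time. It is NP-hard for $\nu\le 2^{n^{\varepsilon}}$, for every fixed $\varepsilon>0$.

Mathematics Subject Classification: **90C33, 68Q17.**

## 1 Introduction

For $M\in\mathbb{Q}^{n\times n}$ and $\mathbf q\in\mathbb{Q}^n$, the linear complementarity problem (LCP) asks for vectors $\mathbf u,\mathbf v$ with

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u,\mathbf v\ge\mathbf 0,\qquad u_iv_i=0\quad(i=1,\dots,n).\tag{1}$$

We call $\mathbf q$ *solvable* if such vectors exist, and *feasible* if the first two conditions can be satisfied.

Deciding solvability is NP-complete, as shown by Chung [3], even if all principal minors are nonnegative [15]. For the sufficient matrices of Cottle, Pang and Venkateswaran [5], the duality theorem of Fukuda and Terlaky [11] explains every unsolvable problem by a single linear combination of its equations.

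Fukuda, Namiki and Tamura [10] removed the assumption on the matrix by stating this result as an EP theorem, whose third alternative is a certificate that $M$ is not sufficient. Csizmadia and Illés [6], and then Csizmadia, Illés and A. Nagy [7], extended the underlying criss-cross algorithm to flexible index selection rules. Interior point versions were given by Illés, M. Nagy and Terlaky [14], and recently by E.-Nagy and Végh [8].

Each of these algorithms may give up after one violation of the assumed matrix property. Examples 5.1 and 5.2 of [7] show that the criss-cross method can succeed in spite of a wrong sign. On the other hand, in the market equilibrium experiments of [7] it mostly stops after very few pivots with a certificate. This raises the question of how much evidence against the matrix can be required before the problem is left undecided.

The closest earlier results known to us concern matrices whose exceptional minors have prescribed positions, such as the $N$-matrices studied by Kojima and Saigal [16] and the matrices of exact order one and two of Mohan, Parthasarathy and Sridhar [18]. Megiddo [17] showed that finding a solution or one nonpositive principal minor is not NP-hard unless NP = co-NP. We make no assumption on where the violations are.

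This paper measures the violations in two ways. The first is the rank $\rho(M)$ of the tableau rows that fail the sign test of the criss-cross algorithm. We prove that an EP theorem can demand $O(\log n)$ linearly independent rows of this kind. A padding argument shows that this order is best possible, unless unsatisfiable 3-CNF formulas have nondeterministic subexponential refutations. The positive result rests on an extension of the duality theorem in which $\max\{1,\rho(M)\}$ linear combinations take the place of one. This number is exact, without any complexity assumption.

The second measure is the number $\nu(M)$ of nonpositive principal minors. Our main result here is an exponential lower bound. If a solution escapes the criss-cross method on all subproblems with at most $c$ fixed variable pairs, and these runs reveal no violation, then $\nu(M)\ge2^c$. Under a similar complexity assumption, this places the onset of NP-hardness at $2^{n^{\Theta(1)}}$ nonpositive minors. We count runs of the method and do not bound the pivots within a run.

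Several tools are classical. Crossing facets of complementary cones and counting solutions modulo two go back to Murty [19]; see [4] for these ideas and for parametric principal pivoting. Combining equations while keeping the discrete conditions is the surrogate constraint idea of Glover [12]. The extremal choice in Theorem 5 follows Lovász's proof of the colourful Helly theorem [1]. The doubling argument in Theorem 6 resembles the bound on the rank of decision trees in [9].

We write $A=[-M,\ I]$ and $\mathbf x=(\mathbf u,\mathbf v)$. The columns $\mathbf a_j$ of $A$ are indexed by $\mathcal I=\{1,\dots,n,\bar1,\dots,\bar n\}$, where $x_i=u_i$, $x_{\bar i}=v_i$ and $\bar{\bar j}=j$. A subset of $\mathcal I$ is *complementary* if it contains exactly one index of each pair $\{j,\bar j\}$, and *partial* if it contains at most one. The cone generated by the columns indexed by $\mathcal C$ is $\operatorname{cone}(\mathcal C)$. We put $a_+=\max\{a,0\}$.

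Section 2 introduces the two measures. Section 3 proves the extension of the duality theorem, and Section 4 derives the EP theorem and its optimality. Section 5 treats repeated runs of the criss-cross method. A summary closes the paper.

## 2 Sufficient matrices and wrong rows

**Definition 2.1** [5] *A matrix $M$ is column sufficient if the inequalities $z_i(M\mathbf z)_i\le0$, $i=1,\dots,n$, can hold simultaneously only as equalities. It is sufficient if $M$ and $M^T$ are column sufficient.*

The solvable right-hand sides form the union of the cones of all complementary sets, which is a closed set. For a complementary set $\mathcal S$, let $\mu(\mathcal S)$ be the principal minor of $M$ indexed by $\mathcal S\cap\{1,\dots,n\}$, the empty minor being $1$. We call $\mathcal S$ *positive* or *nonpositive* according to the sign of $\mu(\mathcal S)$.

By a *basis* we always mean a complementary set $\mathcal B$ with $\mu(\mathcal B)\ne0$. Its *rows* $\mathbf y_i^T$, $i\in\mathcal B$, are the rows of the inverse basis matrix, and its tableau has the entries $t_{ij}=\mathbf y_i^T\mathbf a_j$. With the columns listed pair by pair, the basis matrix has determinant $\pm\mu(\mathcal B)$, the sign being given by the parity of the number of basic $u$-variables. Cramer's rule therefore gives

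$$t_{i\bar i}=-\mu(\mathcal B-i+\bar i)/\mu(\mathcal B).\tag{2}$$

**Definition 2.2** *The row $\mathbf y_i$ of a basis $\mathcal B$ is correct if either $t_{i\bar i}<0$, or $t_{i\bar i}=0$ and $\operatorname{sign}t_{i\bar j}=-\operatorname{sign}t_{j\bar i}$ for all $j\in\mathcal B$. Otherwise it is wrong.*

**Lemma 2.1** [5], [7, Lemma 2.2] *A sufficient matrix has no wrong row in any basis.*

Thus a wrong row, together with its basis, certifies that $M$ is not sufficient. A correct row allows the pivots of the criss-cross method. If $t_{i\bar i}<0$, the *diagonal pivot* replaces $i$ by $\bar i$. If $t_{i\bar i}=0$ and $t_{i\bar j}\ne0$, the *exchange pivot* replaces $i,j$ by $\bar i,\bar j$. It gives a basis because its pivot block has determinant $-t_{i\bar j}t_{j\bar i}\ne0$.

**Definition 2.3** *Let $\rho(M)$ be the dimension of the space spanned by the wrong rows of all bases, and let $\nu(M)$ be the number of nonpositive complementary sets.*

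Sufficient matrices have $\rho=0$, and $P$-matrices are those with $\nu=0$. In a direct sum $M'\oplus I$, the rows belonging to the identity block are correct, and the other rows vanish on that block. Hence

$$\rho(M'\oplus I)\le\text{the order of }M'.\tag{3}$$

**Example 2.1** *Neither measure bounds the other. The matrix $\operatorname{diag}(-1,1,\dots,1)$ has $\rho=1$ and $\nu=2^{n-1}$. With $\mathbf e$ the all-one vector, the only nonpositive principal minor of $(n-\frac12)I-\mathbf e\mathbf e^T$ is its determinant. Here $\nu=1$, while $\rho=n$ by (2).*

The result that we extend is the following.

**Theorem 1** [10] *For rational $M$ and $\mathbf q$, at least one of the following exists and has polynomial encoding size:*

1. *a solution of (1);*
2. *a vector $\mathbf y$ with $\mathbf y^T\mathbf q=-1$ such that $\mathbf y^TA$ is nonnegative and complementary;*
3. *a certificate that $M$ is not sufficient.*

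## 3 Aggregation of the equations

**Definition 3.1** *For a matrix $Y$ with $r$ rows and $n$ columns, the problem*

$$YA\mathbf x=Y\mathbf q,\qquad\mathbf x\ge\mathbf 0,\qquad x_jx_{\bar j}=0\quad(j\in\mathcal I)\tag{4}$$

*is called an aggregation of (1) with $r$ equations.*

If an aggregation is unsolvable, then so is (1). Problem (4) is solvable exactly when $Y\mathbf p=Y\mathbf q$ for some solvable right-hand side $\mathbf p$. The second case of Theorem 1 provides an unsolvable aggregation with one equation.

### 3.1 Auxiliary lemmas

For a general matrix, a solvable LCP need not have a feasible basis. For a solution $\mathbf x$ and any basis $\mathcal B$, we therefore consider

$$\mathcal D(\mathbf x,\mathcal B)=\{i\in\mathcal B: x_{\bar i}>0\}.$$

By complementarity, $x_i=0$ for every $i$ in this set.

**Lemma 3.1** *Fix a solvable right-hand side, and choose a solution $\mathbf x$ and a basis $\mathcal B$ so that $|\mathcal D(\mathbf x,\mathcal B)|$ is minimal. Then all rows $\mathbf y_i$ with $i\in\mathcal D(\mathbf x,\mathcal B)$ are wrong.*

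**Proof.** Suppose that one such row $\mathbf y_i$ is correct. If $t_{i\bar i}<0$, the diagonal pivot makes $\mathcal D$ smaller. So let $t_{i\bar i}=0$.

If some $j\in\mathcal B$ has $t_{j\bar i}\ne0$ and $x_j=0$, the exchange pivot on $i,j$ makes $\mathcal D$ smaller, since both leaving variables are zero.

Otherwise decrease $x_{\bar i}$ by $\theta$, and add $\theta t_{j\bar i}$ to each basic $x_j$. Only positive variables change, so $\mathbf x$ remains a solution until one of them reaches zero. If this is $x_{\bar i}$, then $\mathcal D$ has become smaller. If it is a basic variable, the previous case applies. ■

The next lemma shows that solvability of a feasible right-hand side depends only on its products with the wrong rows.

**Lemma 3.2** *Let $\mathbf p$ be solvable, let $\mathbf q$ be feasible, and let $\mathbf d=\mathbf q-\mathbf p$ be orthogonal to all wrong rows. Then $\mathbf q$ is solvable.*

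**Proof.** Assume the contrary. Among all counterexamples $(\mathbf p,\mathbf q)$ for the matrix $M$, all solutions $\mathbf x$ for $\mathbf p$ and all bases $\mathcal B$, choose those for which $\mathcal D=\mathcal D(\mathbf x,\mathcal B)$ is smallest. Put

$$\mathbf w=\sum_{i\in\mathcal D}x_{\bar i}\mathbf a_{\bar i},\qquad h=n-|\mathcal D|.$$

Add the same small vector of $\operatorname{cone}(\mathcal B\setminus\mathcal D)$ to $\mathbf p$ and $\mathbf q$. As the unsolvable right-hand sides form an open set, this gives a counterexample with the same $\mathcal D$, $\mathbf w$ and $\mathbf d$. The added vector ranges over a set of dimension $h$, whereas $\mathbf d$ and $h-2$ columns span a space of smaller dimension. We may therefore assume that

$$\text{no point }\mathbf p-\mathbf w+\tau\mathbf d\text{ lies in the span of fewer than }h-1\text{ columns of }A.\tag{5}$$

Let $\tau$ be the largest number in $[0,1]$ for which some basis $\mathcal B'\supseteq\mathcal D$ satisfies

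$$\mathbf p-\mathbf w+\tau\mathbf d\in\operatorname{cone}(\mathcal B'\setminus\mathcal D).\tag{6}$$

The maximum exists because the condition is closed and holds at $0$. Relation (6) gives a solution for $\mathbf p+\tau\mathbf d$, so $\tau<1$. The pair $(\mathbf p+\tau\mathbf d,\mathbf q)$ is again a counterexample.

Consider any basis satisfying (6), with its solution. By minimality and Lemma 3.1, its rows in $\mathcal D$ are wrong, hence orthogonal to $\mathbf d$. When $\tau$ increases, a basic variable $x_j$ changes at the rate $\mathbf y_j^T\mathbf d$, so those in $\mathcal D$ stay at zero. By (5), at most one other basic variable is zero. The maximality of $\tau$ now implies:

$$\text{exactly one basic index }l\notin\mathcal D\text{ has }x_l=0,\text{ and }\mathbf y_l^T\mathbf d<0.\tag{7}$$

Fix such a basis. Its row $\mathbf y_l$ is correct, since it is not orthogonal to $\mathbf d$. We construct another basis that satisfies (6) but violates (7).

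If $t_{l\bar l}<0$, make the diagonal pivot. The new basic variable $x_{\bar l}$ is zero, and its row $\mathbf y_l/t_{l\bar l}$ has a positive product with $\mathbf d$. This contradicts (7).

Let $t_{l\bar l}=0$. For $i\in\mathcal D$ we have $t_{l\bar i}=t_{i\bar l}=0$, as otherwise the exchange pivot on $l,i$ would make $\mathcal D$ smaller. Hence $\mathbf y_l^T(\mathbf p+\tau\mathbf d)=0$, and

$$\mathbf y_l^T\mathbf q=(1-\tau)\,\mathbf y_l^T\mathbf d<0.$$

Since $\mathbf q$ is feasible, some $t_{l\bar j}$ is negative, and then $t_{j\bar l}>0$. Increase $x_{\bar l}$ by $\theta$, and subtract $\theta t_{j\bar l}$ from each basic $x_j$, until a variable $x_m$ with $t_{m\bar l}>0$ reaches zero. The variable $x_l$ and those in $\mathcal D$ stay at zero.

As $t_{l\bar m}<0$, the exchange pivot on $l,m$ gives a basis satisfying (6). Its variable $x_{\bar m}$ is zero and has the row $\mathbf y_l/t_{l\bar m}$, whose product with $\mathbf d$ is positive. This again contradicts (7). ■

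The corresponding statement for nonpositive minors is simpler.

**Lemma 3.3** *Let $\mathcal W$ be an open convex set that contains an unsolvable vector $\mathbf q$ and meets no cone of a nonpositive set. Then no vector of $\mathcal W$ is solvable.*

**Proof.** Otherwise $\mathcal W$ meets the interior of the cone of a positive set. Choose $\mathbf p$ in this intersection, outside all subspaces spanned by $\mathbf q$ and $n-2$ columns. Let $\mathbf p'$ be the last solvable point on the segment from $\mathbf p$ to $\mathbf q$.

The point $\mathbf p'$ lies on the boundary of the cone of a positive set $\mathcal B$. By the choice of $\mathbf p$, exactly one basic variable $x_l$ is zero. The cone of $\mathcal B-l+\bar l$ also contains $\mathbf p'$, so this set is positive too. By (2), the two cones lie on opposite sides of their common facet. They cover a neighbourhood of $\mathbf p'$, a contradiction. ■

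### 3.2 The number of equations needed

**Theorem 2** *Every unsolvable LCP has an unsolvable aggregation with at most*

$$\max\{1,\min\{\rho(M),\nu(M)\}\}$$

*equations, whose matrix $Y$ has polynomial encoding size.*

**Proof.** If $\mathbf q$ is infeasible, one equation suffices by the Farkas lemma. Let $\mathbf q$ be feasible.

If $\rho\le\nu$, let $Y$ consist of $\rho$ linearly independent wrong rows. By Lemma 3.2, no solvable $\mathbf p$ satisfies $Y\mathbf p=Y\mathbf q$.

If $\nu<\rho$, choose for each nonpositive set a Farkas vector $\mathbf y$ of polynomial size that is nonnegative on its cone and has $\mathbf y^T\mathbf q<0$. Let these vectors be the rows of $Y$, and apply Lemma 3.3 to $\mathcal W=\{\mathbf p:Y\mathbf p<\mathbf 0\}$. ■

The bound in terms of $\rho$ is attained by triangular matrices with a single negative diagonal entry.

**Example 3.1** *For $1\le r\le n$, consider the equations*

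$$v_r=q_r+u_1+\dots+u_{r-1}-u_r,\qquad v_j=q_j+u_j\quad(j\ne r),$$

*with $q_r=-1$ and all other $q_j=0$. This LCP is unsolvable and has $\rho(M)=r$, but every aggregation with fewer than $r$ equations is solvable.*

Indeed, for a right-hand side $\mathbf p$ complementarity forces $u_j=(-p_j)_+$ for $j\ne r$. So $\mathbf p$ is solvable exactly when

$$\varphi(\mathbf p):=p_r+\sum_{j<r}(-p_j)_+\ge0.$$

If $Y$ has fewer than $r$ rows, then $Y\mathbf d=\mathbf 0$ for some $\mathbf d\ne\mathbf 0$ supported on the first $r$ coordinates. We have $\varphi(\mathbf d)+\varphi(-\mathbf d)=\sum_{j<r}|d_j|$, and if this sum is zero, then $\varphi(\pm\mathbf d)=\pm d_r\ne0$. Replacing $\mathbf d$ by $-\mathbf d$ if necessary, we get $\varphi(\mathbf d)>0$.

For large $\tau$ it follows that $\varphi(\mathbf q+\tau\mathbf d)=-1+\tau\varphi(\mathbf d)\ge0$, so the aggregation is solvable. Finally, $\rho\le r$ by (3). The initial tableau has a wrong row, so $\rho\ge1$, and Theorem 2 gives $\rho\ge r$.

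## 4 EP theorems with several certificates

### 4.1 The logarithmic threshold

A family of $0$–$1$ vectors of length $n$ is *$(n,r)$-universal* if it shows all $2^r$ patterns on every set of $r$ coordinates. Naor, Schulman and Srinivasan [21] construct such a family, of size $2^{O(r)}\log n$, deterministically in time $2^{O(r)}n^{O(1)}$.

**Lemma 4.1** *Solvability of an aggregation with $r\le n$ equations can be decided in time $2^{O(r)}$ times a polynomial of the input size.*

**Proof.** By Carathéodory's theorem, a solvable problem (4) has a solution with at most $r$ positive variables. Read the vectors of an $(n,r)$-universal family as complementary sets. One of them contains the support of this solution. It suffices to solve one linear feasibility problem for each of these sets. ■

**Theorem 3** *For rational $M,\mathbf q$ and any integer $1\le r\le n$, at least one of the following exists and has polynomial encoding size:*

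1. *a solution of (1);*
2. *an unsolvable aggregation with at most $r$ equations;*
3. *a list of $r+1$ linearly independent wrong rows, with their bases, and a list of $r+1$ nonpositive complementary sets.*

*Cases 1 and 2 exclude each other. For $r=O(\log n)$, each case can be verified in polynomial time.*

**Proof.** A solvable LCP has a solution of polynomial size. If $\min\{\rho,\nu\}>r$, case 3 holds. In the remaining situation Theorem 2 gives case 2. Cases 1 and 3 are verified by linear algebra, and case 2 by Lemma 4.1. ■

For the lower bound we allow certificates of unsolvability of any kind.

**Definition 4.1** *A function $r(n)$ is attainable if some polynomial time verifier accepts no certificate for a solvable LCP, and accepts a polynomial size certificate for every unsolvable LCP of order $n$ with $\rho(M)\le r(n)$.*

This is exactly what is needed for an EP theorem whose third case asks for more than $r(n)$ linearly independent wrong rows.

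**Theorem 4**

- (a) *Every function $r(n)=O(\log n)$ is attainable.*
- (b) *If a function with $r(n)/\log n\to\infty$ is attainable, then for every $\delta>0$, unsatisfiable 3-CNF formulas with $m$ clauses can be recognized in nondeterministic time $O(2^{\delta m})$.*
- (c) *If $r(n)=n^\varepsilon$ is attainable for some $\varepsilon>0$, then NP = co-NP.*

The conclusion of (b) would refute the nondeterministic form of the exponential time hypothesis; see [2].

**Proof.** Part (a) follows from Theorem 3.

Given a formula with $m$ clauses, write $v_i=1-u_i$ for each of its at most $3m$ variables. Complementarity forces $u_i\in\{0,1\}$. For each clause add a pair whose $v$-variable equals the sum of the literals minus one, a literal being $u_i$ or $1-u_i$. This LCP has order at most $4m$ and is solvable exactly when the formula is satisfiable. Enlarge it to order $n$ by an identity block. By (3), we still have $\rho\le4m$.

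For (b), fix $\eta>0$ and take $n=2^{\lceil\eta m\rceil}$. Then $r(n)\ge4m$ for large $m$, so unsatisfiability can be verified in time $2^{O(\eta m)}$. The implied constant does not depend on $\eta$. For (c), an order $n\ge(4m)^{1/\varepsilon}$ that is polynomial in $m$ suffices. ■

### 4.2 Deciding solvability

The algorithm of Figure 1 uses Theorem 2 without finding any wrong row or nonpositive minor. It keeps a family $\mathcal E$ of excluded partial sets. A partial set is *alive* if it contains no member of $\mathcal E$. We put

$$\mathcal N(\mathcal C)=\{j\in\mathcal I:\ \mathcal C\cup\{j\}\text{ is partial and alive}\}.$$

> **Input:** problem (1) and an integer $k\ge1$. Let $\mathcal E:=\emptyset$.
> **Begin**
> &emsp;**While** some alive $\mathcal C$ with $|\mathcal C|\le k-1$ has $\mathbf q\notin\operatorname{cone}(\mathcal N(\mathcal C))$ **do**
> &emsp;&emsp;Add $\mathcal C$ to $\mathcal E$.
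> &emsp;**Endwhile**
> &emsp;**If** the empty set belongs to $\mathcal E$ **then Stop:** the LCP is unsolvable.
> &emsp;**Else Stop:** the LCP is solvable, or $\min\{\rho(M),\nu(M)\}>k$.
> **End**

Figure 1: The solvability test.

**Theorem 5** *The algorithm of Figure 1 is correct and solves at most $2(2n+1)^{2k-2}$ linear feasibility problems. In particular, for each fixed $k$, solvability is decidable in polynomial time for matrices with $\min\{\rho(M),\nu(M)\}\le k$.*

**Proof.** There are at most $(2n+1)^{k-1}$ candidate sets, and each is excluded at most once. This gives the bound.

Suppose that $\mathbf q\in\operatorname{cone}(\mathcal S)$ for a complementary set $\mathcal S$. As long as $\mathcal S$ is alive, every $\mathcal C\subseteq\mathcal S$ has $\mathcal S\subseteq\mathcal N(\mathcal C)$ and cannot be excluded. So the first answer is correct.

Now let the LCP be unsolvable, with $\min\{\rho,\nu\}\le k$, and take $Y$ from Theorem 2. The vectors $\mathbf y$ in the row space of $Y$ with $\mathbf y^T\mathbf q=-1$ form an affine space $\Lambda$ of dimension at most $k-1$. By the Farkas lemma, the polyhedron

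$$P(\mathcal C)=\{\mathbf y\in\Lambda:\ \mathbf y^T\mathbf a_j\ge0\text{ for all }j\in\mathcal C\}$$

is nonempty for every partial $\mathcal C$. Let $\mathbf y(\mathcal C)$ be its unique point of least Euclidean norm.

Apply Helly's theorem in $\Lambda$ to the half-spaces defining $P(\mathcal C)$ and the open ball of radius $\|\mathbf y(\mathcal C)\|$ around the origin. At most $k$ of these sets already have an empty intersection, and the ball must be among them. Hence $\mathbf y(\mathcal C)=\mathbf y(\mathcal C')$ for some $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\le k-1$.

Suppose that the empty set is alive at termination. Choose an alive $\mathcal C$ that maximizes $\|\mathbf y(\mathcal C)\|$. Subsets of alive sets are alive, so we may take $|\mathcal C|\le k-1$. For $j\in\mathcal N(\mathcal C)$, maximality and uniqueness give $\mathbf y(\mathcal C\cup\{j\})=\mathbf y(\mathcal C)$, and thus $\mathbf y(\mathcal C)^T\mathbf a_j\ge0$. Therefore $\mathbf q\notin\operatorname{cone}(\mathcal N(\mathcal C))$, and the algorithm would not have stopped. ■

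## 5 The criss-cross method and nonpositive minors

A partial set $\mathcal C$ defines a *face* $F$, consisting of all complementary sets that contain $\mathcal C$. The pairs not met by $\mathcal C$ are *free*. Fixing one free pair in the two possible ways splits $F$ into two *halves*.

A *solution of $F$ for $\mathbf b$* is a vector $\mathbf x$ with $A\mathbf x=\mathbf b$ and $x_{\bar j}=0$ for $j\in\mathcal C$, which is nonnegative and complementary on the free pairs. The variables $x_j$ with $j\in\mathcal C$ may have either sign.

### 5.1 Runs on faces

We need a well-known conversion of certificates (see [13]), stated here for faces.

**Lemma 5.1** *Let $\mathbf z\ne\mathbf 0$ satisfy $A\mathbf z=\mathbf 0$, $z_jz_{\bar j}\le0$ for all $j$, and $z_{\bar j}=0$ for $j\in\mathcal C$. Then $F$ contains a nonpositive set, which can be computed from a rational $\mathbf z$ in polynomial time. This applies to the difference of two distinct solutions of $F$ for the same right-hand side.*

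**Proof.** Let $f(\lambda)$ be the determinant with columns $\lambda_jM_j+(1-\lambda_j)\mathbf e_j$, where $M_j$ is a column of $M$ and $\mathbf e_j$ a unit vector. At $0$–$1$ vectors, $f$ gives the principal minors.

Put $\lambda_j=z_j/(z_j-z_{\bar j})\in[0,1]$ on the pairs where $\mathbf z$ is nonzero. On the other pairs choose $\lambda_j\in\{0,1\}$ in agreement with $\mathcal C$. Then $A\mathbf z=\mathbf 0$ implies $f(\lambda)=0$. As $f$ is affine in each coordinate, the fractional coordinates can be rounded one at a time without increasing $f$. ■

A *run* on $F$ for $\mathbf b$ returns either a nonpositive set of $F$, or a positive set of $F$ whose basic solution is a solution of $F$.

The criss-cross method provides runs. Start at any member of $F$, make diagonal pivots on free pairs by the least-index rule [20], and stop if the current or the next set is nonpositive. If a basis repeats, let $l$ be the largest pair that moves in the cycle. Lemma 5.1 then applies to the difference of two basic solutions at which $u_l$ and $v_l$, respectively, leave the basis. Only the output of a run matters below, so other index selection rules may be used.

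Let $\tilde{\mathbf q}=\mathbf q+(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$ be the usual lexicographic perturbation, with a sufficiently small $\epsilon>0$ of polynomial size. In every basis, all basic variables for $\tilde{\mathbf q}$ are nonzero, and those that are nonzero for $\mathbf q$ keep their sign.

**Definition 5.1** *The test of depth $c$ on $F$ makes runs for $\tilde{\mathbf q}$ and $-\tilde{\mathbf q}$ on every face $G$ obtained from $F$ by fixing at most $c$ free pairs. The test is passed if the following hold.*

1. *All runs return positive sets. Denote the two basic solutions obtained for $G$ by $\mathbf x^+(G)$ and $\mathbf x^-(G)$. Let $\mathbf x^0(G)$ be the basic solution for $\mathbf q$ in the basis of $\mathbf x^+(G)$.*
2. *Let $G'$ be a half of $G$, both being tested, and let $\sigma\in\{+,-,0\}$. If $\mathbf x^\sigma(G')$ is a solution of $G$, then it equals $\mathbf x^\sigma(G)$.*

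The vector $\mathbf x^0(G)$ is a solution of $G$ for $\mathbf q$. By Lemma 5.1, a failed test yields a nonpositive set of $F$.

### 5.2 A lower bound on the number of nonpositive minors

Suppose that the test is passed. A *hidden vector* of a tested face $G$ is either

- (i) a solution of $G$ for $\mathbf q$ other than $\mathbf x^0(G)$, or
- (ii) a nonzero solution of $G$ for some $\tau\tilde{\mathbf q}$, $\tau\in\mathbb R$, that is not a positive multiple of $\mathbf x^+(G)$ or $\mathbf x^-(G)$.

A face with a hidden vector contains a nonpositive set, by Lemma 5.1. For $\tau=0$ we compare the hidden vector with the zero solution. By condition 2 of the test, a hidden vector of $G$ remains hidden in every tested half of which it is a solution.

**Lemma 5.2** *Let $G$ be obtained from $F$ by fixing fewer than $c$ pairs. If $G$ has a hidden vector, then it can be split into two halves that both have hidden vectors.*

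**Proof.** The face $G$ contains a positive and a nonpositive set, so it has $d\ge1$ free pairs. Its fixed columns are linearly independent.

If a hidden vector vanishes on both variables of a free pair, it is a solution of both corresponding halves, and we are done. Assume from now on that every hidden vector has a positive variable in each free pair.

We first show that a hidden vector of type (ii) exists. Let $\mathbf x$ be of type (i), and let $\mathcal S\in G$ be the set containing its support.

If $\mathcal S$ is a basis, its basic solution for $\tilde{\mathbf q}$ is a solution of $G$. It differs from $\mathbf x^+(G)$, since otherwise the two bases would coincide and $\mathbf x=\mathbf x^0(G)$.

If $\mathcal S$ is not a basis, take $\mathbf z\ne\mathbf 0$ supported on $\mathcal S$ with $A\mathbf z=\mathbf 0$. Suppose that $\mathbf z$ has entries of both signs on the free pairs. Then the solutions $\mathbf x+\theta\mathbf z$ form a segment, each of whose endpoints vanishes on a free pair. One endpoint differs from $\mathbf x^0(G)$, contrary to our assumption. Thus $\mathbf z$ or $-\mathbf z$ is a hidden vector of type (ii), with $\tau=0$.

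We now count the vectors of type (ii). The fixed columns and $\tilde{\mathbf q}$ are linearly independent, because $\mathbf x^+(G)$ is nonzero on the free pairs. Let $N:\mathbb R^n\to\mathbb R^{d-1}$ be a linear map whose kernel is their span. For $\xi\in\mathbb R^d$, indexed by the free pairs, put

$$g(\xi)=N\sum_j\big((\xi_j)_+\,\mathbf a_j+(-\xi_j)_+\,\mathbf a_{\bar j}\big).$$

The zeros of $g$ on the unit sphere correspond bijectively to the nonzero solutions of $G$ for multiples of $\tilde{\mathbf q}$, up to positive scaling. Two of them come from $\mathbf x^\pm(G)$, and the others are hidden. There are at least three zeros, so $d\ge2$. By our assumption, no zero lies on a coordinate hyperplane.

On each orthant, $g$ is linear. If the orthant contains a zero on the sphere, the kernel of this linear map has dimension one, since a larger kernel would meet the boundary of the orthant in a nonzero point. Hence each orthant contains at most one zero on the sphere, and every zero is regular.

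A continuous map from the sphere $S^{d-1}$ to $\mathbb R^{d-1}$ has degree zero, so the number of zeros is even. Consequently there are two hidden zeros, in different orthants. Split $G$ along a pair on which their signs differ. ■

**Theorem 6** *If a face $F$ passes the test of depth $c$ and has a solution for $\mathbf q$ other than $\mathbf x^0(F)$, then it contains at least $2^c$ nonpositive sets.*

**Proof.** Applying Lemma 5.2 through $c$ levels gives $2^c$ disjoint faces with hidden vectors. Each of them contains a nonpositive set. ■

The bound is best possible up to the constant in the exponent.

**Example 5.1** *Let $n=24c$, and divide the pairs into two classes $\mathcal J_1,\mathcal J_2$ of size $12c$. Consider*

$$v_j=u_j+s+i\quad(j\in\mathcal J_i),\qquad\text{where}\quad s=\frac1{4c}\Big(\sum_{j\in\mathcal J_2}u_j-\sum_{j\in\mathcal J_1}u_j\Big).$$

*Here $\nu<2^{24c}$. For suitable starting bases, the whole problem passes the test of depth $c$ with the solution $\mathbf u=\mathbf 0$. A second solution has $u_j=2$ on $\mathcal J_1$ and $u_j=1$ on $\mathcal J_2$.*

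To check this, take a basis with $4ca$ basic $u$-variables in $\mathcal J_1$ and $4cb$ in $\mathcal J_2$. Then

$$\mu=1-a+b,\qquad s+1=(1-b)/\mu,\qquad s+2=(2-a)/\mu.$$

In the class $\mathcal J_i$, a basic $v$-variable equals $s+i$, and a basic $u$-variable equals $-(s+i)$.

Let $\mathcal B^+$ consist of all $v$-variables. Let $\mathcal B^-$ consist of the $v$-variables of $\mathcal J_1$ and the $u$-variables of $\mathcal J_2$. Changing at most $c$ pairs of $\mathcal B^+$ gives $a,b\le1/4$. Changing at most $c$ pairs of $\mathcal B^-$ gives $a\le1/4$ and $b\ge11/4$. In both cases $\mu>0$, and the basic variables for $\mathbf q$ and $-\mathbf q$, respectively, are negative in the changed pairs and positive in all others.

Start each run at the member of its face nearest to $\mathcal B^+$ or $\mathcal B^-$, respectively. It stops immediately. If a face and one of its halves receive different bases, the newly fixed variable is negative. So condition 2 holds as well.

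### 5.3 The threshold of NP-hardness

For $\mathcal S\in F$, the family $F\setminus\{\mathcal S\}$ can be partitioned into at most $n$ faces, according to the first free pair in which a member differs from $\mathcal S$. This is used in Figure 2.

> **Input:** problem (1) and an integer $k\ge\max\{1,\nu(M)\}$.
> Let $c:=\lfloor\log_2k\rfloor+1$, and let the list $\mathcal L$ contain the face with no fixed pair.
> **Begin**
> &emsp;**While** $\mathcal L\ne\emptyset$ **do**
> &emsp;&emsp;Remove a face $F$ from $\mathcal L$ and apply the test of depth $c$.
> &emsp;&emsp;**If** the test is passed **then**
> &emsp;&emsp;&emsp;Output $\mathbf x^0(F)$ if it is nonnegative.
> &emsp;&emsp;**Else**
> &emsp;&emsp;&emsp;Let $\mathcal S\in F$ be the nonpositive set obtained.
> &emsp;&emsp;&emsp;Output the polyhedron $\{\mathbf x\ge\mathbf 0: A\mathbf x=\mathbf q,\ x_j=0\text{ for }j\notin\mathcal S\}$.
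> &emsp;&emsp;&emsp;Add the faces partitioning $F\setminus\{\mathcal S\}$ to $\mathcal L$.
> &emsp;&emsp;**Endif**
> &emsp;**Endwhile**
> **End**

Figure 2: The criss-cross method with restarts.

**Theorem 7** *If $k\ge\max\{1,\nu(M)\}$, the outputs of the algorithm of Figure 2 together form the solution set of (1). The algorithm makes at most*

$$2(nk+1)(2n+1)^{\lfloor\log_2k\rfloor+1}$$

*runs, with polynomial additional work for each.*

**Proof.** Each failed test removes a different nonpositive set, so at most $nk+1$ faces enter $\mathcal L$. Each test makes at most $2(2n+1)^c$ runs.

All output points solve (1). Conversely, a solution is supported on some complementary set. If that set was removed, the solution belongs to an output polyhedron. Otherwise the set lies in a face $F$ that passed its test. Since $2^c>k$, Theorem 6 shows that the solution equals $\mathbf x^0(F)$. ■

**Theorem 8** *Consider the problem of deciding solvability for LCPs of order $n$ with $\nu(M)\le k(n)$, and NP-hardness under polynomial time many-one reductions.*

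- (a) *For every fixed $\varepsilon>0$, the problem is NP-hard for $k(n)=2^{n^\varepsilon}$.*
- (b) *If it is NP-hard for some $k(n)=2^{n^{o(1)}}$, then for every $\delta>0$, every language in co-NP can be recognized in nondeterministic time $O(2^{L^\delta})$, where $L$ is the input length.*

**Proof.** (a) We reduce from the subset sum problem with integers $w_1,\dots,w_m,T$. A *gate* $u=(\ell)_+$, with $\ell$ affine, is expressed by the equation $v=u-\ell$ and complementarity. Take one further pair $(u_0,v_0)$ and put $s_1=u_0$. For $j=1,\dots,m$ introduce the gates

$$\alpha_j=(3s_j-1)_+,\qquad\beta_j=(3s_j-2)_+,\qquad\gamma_j=(2b_j-1)_+,$$

where $b_j=\alpha_j-\beta_j$ and $s_{j+1}=3s_j-2b_j$ are abbreviations. With $E=\sum_jw_jb_j-T$, add the gate $\omega=(E)_+$. Add also padding gates $\pi_h=(-1-u_0)_+$, until the order $n$ is at least $(3m+1)^{1/\varepsilon}$. The last equation is

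$$v_0=-\sum_j(b_j-\gamma_j)-(2\omega-E)-K\sum_h\pi_h,$$

with an integer $K$ chosen below.

For $u_0\ge0$ we have $\pi_h=0$ and $0\le b_j\le1$, and

$$v_0=-\sum_j\min\{b_j,1-b_j\}-|E|.$$

Thus $v_0\ge0$ yields a solution of the subset sum problem. Conversely, given a $0$–$1$ solution $\mathbf b$, the value $u_0=\sum_j2b_j3^{-j}$ reproduces its entries and gives $v_0=0$.

The gates form a triangular block of $M$ with unit diagonal. So all principal minors avoiding the pair $(u_0,v_0)$ equal $1$. By the Schur complement formula, a minor containing this pair is the derivative of $v_0$ with respect to $u_0$, when the selected gates equal their affine arguments and the other gates are zero. This derivative is a principal minor of the unpadded matrix, plus $K$ for each selected padding gate.

Choose $K$ larger than the Hadamard bound for the minors of the unpadded matrix. Then $K$ has polynomial size, and every minor containing a padding gate is positive. Hence $\nu(M)\le2^{3m+1}\le2^{n^\varepsilon}$.

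(b) The reduction produces problems of order polynomial in $L$. For large $L$ they satisfy $\nu(M)\le2^{L^{\delta/2}}$. Execute the algorithm of Figure 2 with this bound, guessing the output of each run and checking it in polynomial time. Theorem 7 holds for all valid outputs. So unsolvability is verified in nondeterministic time $2^{O(L^{\delta/2}\log L)}$. ■

## 6 Summary

The single certificate in the EP theorem for linear complementarity problems can be replaced by $O(\log n)$ linearly independent wrong rows. Under the nondeterministic exponential time hypothesis, this order cannot be increased. The underlying bound of $\max\{1,\rho(M)\}$ aggregated equations is exact unconditionally. When $\rho(M)$ or $\nu(M)$ is bounded, solvability can be decided in polynomial time. This test does not produce a solution, a task that includes the $P$-matrix LCP.

A solution that escapes a passed test of depth $c$ forces $2^c$ nonpositive principal minors, and $2^{O(c)}$ such minors are enough for this to happen. Unless co-NP lies in nondeterministic subexponential time, NP-hardness begins at $2^{n^{\Theta(1)}}$ nonpositive minors.

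Two questions about the second measure remain open. We do not know whether a number of runs polynomial in $n$ and $k$ suffices in Theorem 7. Moreover, a negative answer of that algorithm relies on the given bound $k$, whereas the certificates of Theorem 3 are valid for every matrix. We do not know whether an EP theorem can demand more than $O(\log n)$ nonpositive minors.
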